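# A Complex-Squaring Perspective on Exact Path Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem gives explicit weights with which a squared-ReLU recurrent network tracks products in any finite group without error. We give a simpler proof, for the same weights, width and hypotheses. It rests on an identity in one complex variable, proved in two lines: a ring of $2q$ squared-ReLU neurons with equally spaced phases squares a complex number whenever $q\geq3$. The hidden layer is a union of such rings. Two rings multiply two complex numbers, and Fourier inversion assembles the products into the updated state. This removes the central calculation of the original proof, an expansion of a product of three real parts followed by the cancellation of its unwanted terms.

## 1 Introduction

An animal that keeps track of its position by accumulating its own movements is multiplying elements of a group. Anonymous (2026) take this as a definition of path integration and construct a recurrent neural network (RNN) that carries it out exactly for every finite group. Their Theorem 3.1, which also appears in Kunin et al. (2026a), is the basis for their account of grid cells.

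In Fourier coordinates, the required update is a product of complex matrices. The work lies in showing that real, rectified neurons compute this product. The original proof groups the neurons in fours, so that each group multiplies two real numbers. It must then recover a complex product from many real ones, following the state, the movement and the readout through the same expansion.

In this work, we group the same neurons into rings. All neurons in a ring see a single complex number, and together they square it. Our contributions are as follows:

1. We isolate this ring identity, which involves no representation theory and is the only step that uses the nonlinearity or the bound $q\geq3$ (Sections 3 and B.1).
2. We deduce the full theorem from it by substitution (Sections B.2 and B.3).

The only outside result we use is the formula for the character of the regular representation, stated in Section A.

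## 2 Sequential Group Composition with a Recurrent Network

**Population codes.** Let $G$ be a finite group. It permutes the coordinates of a vector $x\in\mathbb R^{|G|}$ by

$$(g\cdot x)[r]=x[gr],\qquad\text{so that}\qquad g'\cdot(g\cdot x)=(gg')\cdot x. \tag{1}$$

This is the convention used in the proof of Anonymous (2026, Section C.1). Two reference vectors in $\mathbb R^{|G|}$ define a code for states, $x_{\rm allo}(g)=g\cdot x^{\rm ref}_{\rm allo}$, and a code for movements, $x_{\rm ego}(g)=g\cdot x^{\rm ref}_{\rm ego}$.

**The network.** With $\sigma(s)=\max\{0,s\}^2$ acting coordinatewise, the RNN is

$$
\begin{aligned}
h^{(1)}&=\sigma\big(\mathbf W_{\rm in}\,x_{\rm allo}(g_0)+\mathbf W_{\rm drive}\,x_{\rm ego}(g_1)\big),\\
h^{(t)}&=\sigma\big(\mathbf W_{\rm mix}\,h^{(t-1)}+\mathbf W_{\rm drive}\,x_{\rm ego}(g_t)\big)\qquad(t\geq2),\\
y^{(t)}&=\mathbf W_{\rm out}\,h^{(t)}.
\end{aligned}\tag{2}
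$$

It performs *sequential group composition* (SGC) exactly if $y^{(t)}=x_{\rm allo}(g_0g_1\cdots g_t)$ for all $t\geq1$ and all $g_0,\dots,g_t\in G$.

**Fourier coefficients.** Let $\mathcal I(G)$ be a complete set of inequivalent unitary irreducible representations (irreps), and let $n_\rho$ be the dimension of $\rho$. Writing $\dagger$ for the conjugate transpose, set

$$\widehat x[\rho]=\sum_{r\in G}x[r]\,\rho(r)^\dagger. \tag{3}$$

## 3 Rings of Neurons that Perform SGC

Two ideas account for the exactness of the network.

**1. A ring squares.** Assign one neuron to each $2q$-th root of unity $\omega$, where $q\geq3$. Give it the component of $z\in\mathbb C$ in the direction $\omega$, and weight its response by $\omega^2$. The total is

$$\sum_{\omega^{2q}=1}\omega^2\,\sigma\big(\operatorname{Re}(\bar\omega z)\big)=\frac q4\,z^2. \tag{4}$$

**2. Two rings multiply.** If one ring receives $a+b$ and another receives $a-b$, their totals differ by $q\,ab$. Taking $a$ to be an entry of $\widehat x[\rho]$ and $b$ an entry of $\rho(g)$ gives the terms of the matrix product $\widehat x[\rho]\rho(g)$. That product is the Fourier coefficient of the updated state $g\cdot x$.

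The weights in the following theorem have exactly this form.

**Theorem 3.1** (Anonymous, 2026). *Let $G$ be a finite group and $\mathcal S=\{\rho\in\mathcal I(G):\widehat x^{\rm ref}_{\rm allo}[\rho]\neq0\}$. For each $\rho\in\mathcal S$, assume that $E_\rho:=\widehat x^{\rm ref}_{\rm ego}[\rho]$ is invertible, fix an integer $q_\rho\geq3$, and put $A_\rho=\big(n_\rho/(q_\rho|G|)\big)^{1/3}$. Take one hidden neuron for each tuple $i=(\rho,\epsilon_1,\epsilon_2,\delta,k_0,k_1,k_2)$ with*

$$\rho\in\mathcal S,\qquad \epsilon_1,\epsilon_2\in\{\pm1\},\qquad \delta\in\{0,\dots,q_\rho-1\},\qquad k_0,k_1,k_2\in\{1,\dots,n_\rho\},$$

*for a total of $H=4\sum_{\rho\in\mathcal S}q_\rho n_\rho^3$. Let row $i$ of $\mathbf W_{\rm in}$, row $i$ of $\mathbf W_{\rm drive}$ and column $i$ of $\mathbf W_{\rm out}$ be, respectively,*

$$
\begin{aligned}
u_i[r]&=\epsilon_1A_\rho\operatorname{Re}\big(e^{\mathrm i\pi\delta/q_\rho}\,\rho(r)[k_2,k_0]\big),\\
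v_i[r]&=\epsilon_1\epsilon_2A_\rho\operatorname{Re}\big(e^{\mathrm i\pi\delta/q_\rho}\,(\rho(r)E_\rho^{-\dagger})[k_1,k_2]\big),\\
w_i[r]&=\epsilon_2A_\rho\operatorname{Re}\big(e^{2\mathrm i\pi\delta/q_\rho}\,\rho(r)[k_1,k_0]\big),
\end{aligned}\tag{5}
$$

*and let $\mathbf W_{\rm mix}=\mathbf W_{\rm in}\mathbf W_{\rm out}$. Then the network (2) performs SGC exactly.*

The complete proof, including that of (4), is in Section B.

**Ring organization.** The weights (5) depend on $\epsilon_1$ and $\delta$ only through

$$\omega=\epsilon_1e^{\mathrm i\pi\delta/q_\rho}, \tag{6}$$

which runs once through the $2q_\rho$-th roots of unity. These two labels therefore give a neuron's position on a ring. The sign $\epsilon_2$ says whether the ring receives $a+b$ or $a-b$, and the other labels select $a$ and $b$.

**Why is this simpler?** The original argument (Anonymous, 2026, Section C.1) sums over $(\epsilon_1,\epsilon_2)$ first, which takes the rings apart. Keeping them whole removes its main calculation, and reading the weights directly removes its preparation.

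1. *No trilinear expansion.* The sum over signs leaves a product of three phase-dependent real parts (their Eq. 26). This is expanded into four triple products with different patterns of conjugation, and each is summed over $\delta$ to find the survivor (their Eq. 27). In our proof the phases cancel in the one-variable expression $(z+\eta\bar z)^2$. No product of distinct real parts is formed, and the readout entry $\rho(r)[k_1,k_0]$ plays no part in the cancellation.
2. *No change of parameters.* The original proof rewrites the weights as traces against three auxiliary matrices and evaluates the preactivations by Plancherel's theorem (their Eqs. 21, 22 and 25). We obtain the preactivations from the definition (3).

## 4 Discussion

**Relationship to existing proofs.** Earlier work bears on the argument in three ways.

*The theorem itself.* The statement and the weights are due to Anonymous (2026) and Kunin et al. (2026a), building on Kunin et al. (2026b) and Marchetti et al. (2026). Theirs is the only earlier proof of the full statement that we know. We share with it the pairing of opposite rectifiers, polarization, vanishing sums of roots of unity, and Fourier inversion. The passage from one step to sequences is also theirs, following Marchetti et al. (2026).

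*Sums over phases.* The closest precedent for (4) is Yip et al. (2024). They interpret a ReLU layer trained on modular addition as approximating an integral over input phases, with output phases twice as large, and they merge the two inputs into one sinusoid before integrating. Identity (4) is a finite and exact counterpart for the squared ReLU. He et al. (2026) also study doubled phases and the cancellations caused by phase symmetry. The last step in our proof of (4) is the quadratic case of the mean value property of polynomials on regular polygons (Kakutani & Nagumo, 1935; Walsh, 1936).

*Quadratic networks.* Gromov (2023) observed that modular addition is easier to analyze in a network with complex weights and a squaring activation. Our proof shows that the real network (5) reduces exactly to a complex network of that kind. Tian (2025) builds solutions for Abelian groups by combining a three-phase factor with a two-element factor. Morwani et al. (2024) treat cyclic groups and groups with real representations, and Kam et al. (2026) give a short verification of an eight-neuron circuit for each cyclic frequency. These results concern other weights and restricted classes of groups, so they do not give Theorem 3.1.

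**Limitations.** The original proof is already elementary, and every ingredient of ours is classical. What we contribute is the reduction of the theorem to (4), and the calculation this saves. We do not reduce the width or weaken the hypotheses.

**Conclusion.** The hidden layer consists of $2\sum_{\rho\in\mathcal S}n_\rho^3$ complex squaring units, each built from a ring of real neurons. Its exactness follows from $(a+b)^2-(a-b)^2=4ab$ and Fourier inversion.

## A Two Facts about the Fourier Transform

We use two textbook properties of (3). Substituting $s=gr$ and using $\rho(g^{-1}s)^\dagger=\rho(s)^\dagger\rho(g)$ gives the *shift rule*

$$\widehat{g\cdot x}[\rho]=\widehat x[\rho]\,\rho(g). \tag{7}$$

The character of the regular representation, $\sum_{\rho\in\mathcal I(G)} n_\rho\operatorname{Tr}\rho(s)$, equals $|G|$ when $s$ is the identity and $0$ otherwise (Serre, 1977, Section 2.4). Together with (3), this gives *Fourier inversion*:

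$$\sum_{\rho\in\mathcal I(G)}\frac{n_\rho}{|G|}\operatorname{Tr}\big(\widehat x[\rho]\,\rho(r)\big)=x[r]. \tag{8}$$

## B Proof of Exactness

We treat one ring, then one step of the network, then a sequence of steps.

### B.1 Complex squaring with a ring

**Lemma B.1.** *Identity (4) holds for every integer $q\geq3$ and every $z\in\mathbb C$.*

*Proof.* Group the terms into pairs $\pm\omega$, one pair for each $q$-th root of unity $\eta=\omega^2$. Since $\sigma(s)+\sigma(-s)=s^2$, a pair contributes

$$\big(\omega\operatorname{Re}(\bar\omega z)\big)^2=\tfrac14(z+\eta\bar z)^2.$$

For $q\geq3$ we have $\sum_\eta\eta=\sum_\eta\eta^2=0$, so these contributions add up to $qz^2/4$. $\square$

**Intuition on the ring.** Each pair of opposite neurons reports the square of the projection of $z$ onto its axis. The $q$ projections $(z+\eta\bar z)/2$ are the vertices of a regular polygon centered at $z/2$. The mean of their squares is the square of the center.

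### B.2 One step with pairs of rings

**Proposition B.2.** *Take the weights of Theorem 3.1. If $x\in\mathbb R^{|G|}$ has $\widehat x[\rho]=0$ for all $\rho\notin\mathcal S$, then for every $g\in G$,*

$$\mathbf W_{\rm out}\,\sigma\big(\mathbf W_{\rm in}\,x+\mathbf W_{\rm drive}\,x_{\rm ego}(g)\big)=g\cdot x.$$

*Proof.* Fix $\rho,k_0,k_1,k_2$, and put $a=\widehat x[\rho][k_0,k_2]$ and $b=\rho(g)[k_2,k_1]$. Substitute (6) into (5), and conjugate inside the first two real parts:

$$
\begin{aligned}
u_i[r]&=A_\rho\operatorname{Re}\big(\bar\omega\,\rho(r)^\dagger[k_0,k_2]\big),\\
v_i[r]&=\epsilon_2A_\rho\operatorname{Re}\big(\bar\omega\,(E_\rho^{-1}\rho(r)^\dagger)[k_2,k_1]\big),\\
w_i[r]&=\epsilon_2A_\rho\operatorname{Re}\big(\omega^2\rho(r)[k_1,k_0]\big).
\end{aligned}
$$

By (3) and (7), summing $\rho(r)^\dagger$ against the real vectors $x$ and $x_{\rm ego}(g)$ gives $\widehat x[\rho]$ and $E_\rho\,\rho(g)$. Neuron $i$ therefore has activity

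$$h_i=\sigma\big(\operatorname{Re}(\bar\omega z)\big),\qquad z=A_\rho(a+\epsilon_2b).$$

Since $h_i$ is real, it can be moved inside the real part in $w_i[r]$. Applying Lemma B.1 to the two rings $\epsilon_2=\pm1$ gives

$$
\sum_{\epsilon_2,\,\omega}w_i[r]\,h_i
=q_\rho A_\rho^3\operatorname{Re}\Big(\frac{(a+b)^2-(a-b)^2}{4}\,\rho(r)[k_1,k_0]\Big)
=\frac{n_\rho}{|G|}\operatorname{Re}\big(ab\,\rho(r)[k_1,k_0]\big).
$$

Summing over $k_0,k_1,k_2$ and $\rho$, we find that coordinate $r$ of the output is

$$\operatorname{Re}\sum_{\rho\in\mathcal S}\frac{n_\rho}{|G|}\operatorname{Tr}\big(\widehat x[\rho]\,\rho(g)\rho(r)\big)=x[gr],$$

by (8) and the vanishing of $\widehat x$ outside $\mathcal S$. $\square$

### B.3 Sequences by induction

*Proof of Theorem 3.1.* Put $y^{(0)}=x_{\rm allo}(g_0)$. Because $\mathbf W_{\rm mix}=\mathbf W_{\rm in}\mathbf W_{\rm out}$, the equations (2) give, for every $t\geq1$,

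$$y^{(t)}=\mathbf W_{\rm out}\,\sigma\big(\mathbf W_{\rm in}\,y^{(t-1)}+\mathbf W_{\rm drive}\,x_{\rm ego}(g_t)\big).$$

Suppose that $y^{(t-1)}=x_{\rm allo}(g_0\cdots g_{t-1})$. By (7), its Fourier coefficients vanish outside $\mathcal S$. Proposition B.2 and (1) then give $y^{(t)}=g_t\cdot y^{(t-1)}=x_{\rm allo}(g_0\cdots g_t)$. $\square$
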